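# A Short Proof of the Mixing Bound for k-DPP Monte-Carlo Sampling on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, elementary proof of the mixing time bound of Wehbe and Wicker (2021) for the $k$-DPP whose kernel is the pseudo-inverse of the normalized Laplacian of a graph. A rank-one determinant and a count of edges replace their eigenvalue perturbation analysis. The argument repairs a step of the original proof and gives a bound that is at least as strong and is finite for every connected graph. The required case of the theorem of Anari et al. (2016) is also proved, by a sum of squares.

*AMS subject classification.* Primary 60J10; Secondary 05C50.
*Keywords and phrases.* Determinantal point process, Normalized Laplacian, Metropolis-Hastings, Spectral gap, Mixing time

## 1 Introduction

Determinantal point processes (DPPs) go back to the work of Macchi (1975) on fermions. Their points repel one another, which makes them useful in machine learning for selecting diverse subsets. Fixing the size of the subset gives the $k$-DPP of Kulesza and Taskar (2011).

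A $k$-DPP can be sampled by a Metropolis chain that exchanges one element at a time (Kang, 2013). Anari et al. (2016) used the theory of strongly Rayleigh measures to bound its mixing time in terms of the probability of the initial state. Hermon and Salez (2019) improved the dependence on that probability. An explicit bound from an arbitrary start therefore comes down to showing that no state is too unlikely.

Wehbe and Wicker (2021) addressed this question for the vertices of a graph, with the pseudo-inverse of the normalized Laplacian as kernel. Their main result, Theorem 3 of their paper, is
$$\tau_\epsilon\le 2k^2n\log\left[\frac{2en}{\lambda^*k\,\epsilon^{1/k}}\right],$$
where $\lambda^*$ is an explicit constant recalled in Section 4.1. Their proof, the only one we know of, deletes a row and a column of the Laplacian. It bounds the least eigenvalue of the remaining matrix through a rank-two perturbation and an optimization, and then applies interlacing.

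We need none of these steps. Comparing the kernel with the projection onto its range shows that every principal minor of order $k$ lies between $4^{-k}$ and $\lambda_2^{-k}$, where $\lambda_2$ is the second smallest Laplacian eigenvalue. This gives the theorem with $\lambda_2/2$ in place of $\lambda^*$, and a substitution shows that $\lambda^*\le\lambda_2/2$.

Wehbe and Wicker quote the theorem of Anari et al. (2016). So that no difficulty is left in a citation, we also prove the case we use. The method of that part is not ours. We square the generator of the down-up walk as in Chen and Liu (2026, Section 2), who build on Garland (1973), Kondratiev et al. (2013) and Göbel et al. (2026); see also Guo and Zhang (2026). The spectral gap of that walk is due to Anari et al. (2019). We only add that, for determinants, the cross terms form an explicit sum of squares.

Section 2 fixes notation and Section 3 describes the chain. Section 4 contains the proofs, and Section 5 compares the result with the original one.

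## 2 Background

### 2.1. Determinantal Point Processes

Let $1\le k\le n-1$, and let $\Omega$ be the family of $k$-element subsets of $[n]=\{1,\dots,n\}$. For a real symmetric positive semidefinite $n\times n$ matrix $L$ of rank at least $k$, let $L_X$ be the principal submatrix indexed by $X$. The $k$-DPP $\mathcal P_L^k$, which we abbreviate to $\pi$, is
$$\pi(X)=\frac{\det L_X}{Z},\qquad Z=\sum_{Y\in\Omega}\det L_Y,\qquad X\in\Omega. \tag{2.1}$$
We write $S+x$ and $S-x$ for adding and removing an element, and set $\det L_\emptyset=1$.

### 2.2. The Graph Laplacian and Its Pseudo-inverse

Let $G$ be a connected simple graph on $[n]$ with $m$ edges, adjacency matrix $A_G$ and degree matrix $D=\operatorname{diag}(d_1,\dots,d_n)$. Its normalized Laplacian $\mathcal L_G=I-D^{-1/2}A_GD^{-1/2}$ has eigenvalues
$$0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2,$$
and its null space is spanned by the unit vector $v$ with $v_i=\sqrt{d_i/(2m)}$ (Chung, 1997, Chapter 1).

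The Moore-Penrose pseudo-inverse $\mathcal L_G^\dagger$ vanishes on $v$ and has eigenvalues $1/\lambda_2,\dots,1/\lambda_n$ on $v^\perp$. Hence, in the positive semidefinite order,
$$\tfrac12\,(I-vv^{\mathsf T})\ \preceq\ \mathcal L_G^\dagger\ \preceq\ \lambda_2^{-1}I. \tag{2.2}$$
This order passes to principal submatrices, and $0\preceq M\preceq N$ implies $\det M\le\det N$.

## 3 Sampling via k-DPP

Suppose that $\pi$ is positive on $\Omega$. Lemma 1 will show this for $L=\mathcal L_G^\dagger$. From the state $X$, the sampler picks $x\in X$ and $y\notin X$ uniformly, and moves to $Y=X-x+y$ with probability $\frac12\min\{1,\det L_Y/\det L_X\}$. Otherwise it stays at $X$.

Write $X\sim Y$ when $|X\cap Y|=k-1$. The transition matrix $P$ satisfies
$$\pi(X)P(X,Y)=\frac{\min\{\pi(X),\pi(Y)\}}{2k(n-k)}\qquad\text{for }X\sim Y, \tag{3.1}$$
and its other off-diagonal entries vanish. Thus $P$ is reversible with respect to $\pi$. Its eigenvalues are nonnegative because $P(X,X)\ge\frac12$.

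## 4 Mixing Time

**Definition 1.** The mixing time from $X$ and the worst-case mixing time are
$$\tau_X(\epsilon)=\min\Big\{t\ge0:\ \tfrac12\sum_{Y\in\Omega}|P^t(X,Y)-\pi(Y)|\le\epsilon\Big\},\qquad \tau_\epsilon=\max_{X\in\Omega}\tau_X(\epsilon).$$

No step is needed when $\epsilon\ge1$, so we take $0<\epsilon<1$ throughout. The following result is proved in Section 4.2.

**Theorem 1** (Anari et al., 2016). *If the $k$-DPP $\pi$ is positive on $\Omega$, then for every $X\in\Omega$,*
$$\tau_X(\epsilon)\le2kn\log\frac1{\epsilon\,\pi(X)}.$$

### 4.1. Convergence Theorem

One lemma contains all that we need about the graph.

**Lemma 1.** *Let $L=\mathcal L_G^\dagger$. Then $4^{-k}\le\det L_X\le\lambda_2^{-k}$ for every $X\in\Omega$.*

*Proof.* Put $s=\sum_{i\notin X}d_i\ge1$, and let $v_X$ be the restriction of $v$ to $X$. Then $\det(I-v_Xv_X^{\mathsf T})=1-|v_X|^2=s/(2m)$. Restricting (2.2) to $X$ and taking determinants gives
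$$2^{-k}\,\frac{s}{2m}\le\det L_X\le\lambda_2^{-k}.$$
At most $\binom k2$ edges lie inside $X$, and at most $s$ edges have an endpoint outside $X$. Therefore
$$m\le s+\binom k2\le s\left(1+\binom k2\right)\le2^{k-1}s,$$
that is, $s/(2m)\ge2^{-k}$. $\square$

We now recall how Wehbe and Wicker define $\lambda^*$. For a vertex $j$, let $p=d_j/(2m)$, and let $\mu_j\ge0$ be given by $\mu_j^2=\sum_i1/(d_id_j)$, the sum running over the neighbours of $j$. Set
$$A=\lambda_2-\mu_j,\qquad B=2\sqrt{p(1+\mu_j^2)},\qquad C=4p-2A,\qquad R=\sqrt{4B^2+C^2}.$$
Then $\lambda^*=\max\{0,\min\{\varphi(a_+),\varphi(a_-)\}\}$, where
$$\varphi(a)=A(1-a^2)+2pa^2-Ba\sqrt{1-a^2},\qquad a_\pm=\sqrt{\frac12\pm\frac{|C|}{2R}}.$$
Their statement does not specify $j$. The next theorem holds for every choice of it.

**Theorem 2.** *Let $G$ be connected, $1\le k\le n-1$ and $L=\mathcal L_G^\dagger$. The chain of Section 3 satisfies*
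$$\tau_\epsilon\ \le\ 2k^2n\log\left[\frac{4en}{\lambda_2\,k\,\epsilon^{1/k}}\right]\ \le\ 2k^2n\log\left[\frac{2en}{\lambda^*k\,\epsilon^{1/k}}\right],$$
*where the last expression is $+\infty$ if $\lambda^*=0$.*

*Proof.* By Lemma 1 and $\binom nk\le(en/k)^k$, every $X\in\Omega$ has
$$\pi(X)\ge\frac{4^{-k}}{\binom nk\lambda_2^{-k}}\ge\left(\frac{\lambda_2k}{4en}\right)^k. \tag{4.1}$$
Theorem 1 now gives the first inequality.

The second inequality says that $\lambda^*\le\lambda_2/2$. One of $a_+,a_-$ satisfies $a^2=\frac12-\frac C{2R}$, and hence $a\sqrt{1-a^2}=B/R$. At this point,
$$\varphi(a)=A+\frac C2\Big(\frac12-\frac C{2R}\Big)-\frac{B^2}R=\frac A2+p-\frac R4. \tag{4.2}$$
This is at most $\lambda_2/2$, because $A\le\lambda_2$ and $R/4\ge B/2\ge\sqrt p\ge p$. $\square$

The hypotheses lose nothing from the original statement. For $k=n$ the $k$-DPP is undefined, since $\det L=0$. For a disconnected graph $\lambda_2=0$, so (4.2) gives $\lambda^*=0$ and no finite bound is asserted.

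### 4.2. Proof of Theorem 1

For real functions on $\Omega$, let $\langle f,h\rangle=\sum_X\pi(X)f(X)h(X)$ and $\|f\|^2=\langle f,f\rangle$. For a set $S$ of size $k-1$, let
$$z(S)=\sum_{X\supset S}\pi(X),\qquad \bar f(S)=\frac1{z(S)}\sum_{X\supset S}\pi(X)f(X).$$
Define
$$Hf(X)=\sum_{x\in X}\big(f(X)-\bar f(X-x)\big)=\sum_{Y\sim X}\frac{\pi(Y)}{z(X\cap Y)}\big(f(X)-f(Y)\big).$$
(The down-up walk is $I-H/k$.) Since $f-\bar f(S)$ has mean zero over the sets containing $S$, the first expression gives
$$\langle f,Hf\rangle=\sum_X\pi(X)\sum_{x\in X}\big(f(X)-\bar f(X-x)\big)^2. \tag{4.3}$$
The second expression shows that $H$ is self-adjoint and that
$$\langle f,Hf\rangle=\frac12\sum_X\sum_{Y\sim X}\frac{\pi(X)\pi(Y)}{z(X\cap Y)}\big(f(X)-f(Y)\big)^2. \tag{4.4}$$
Any two states are joined by a sequence of exchanges. So $H$ is positive semidefinite, and its null space consists of the constants.

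**Step 1: every nonzero eigenvalue of $H$ is at least 1.** It suffices to show that $\|Hf\|^2\ge\langle f,Hf\rangle$ for all $f$, since each eigenvalue $\gamma\ge0$ then satisfies $\gamma^2\ge\gamma$.

Expand $\|Hf\|^2$ using the first expression for $H$. The squared terms add up to (4.3). For $k=1$ there are no other terms. For $k\ge2$, group the cross terms by the set $T=X-x-y$:
$$\|Hf\|^2-\langle f,Hf\rangle=\sum_{|T|=k-2}\Sigma_T,\qquad \Sigma_T=\sum_{x\ne y}w_{xy}(f_{xy}-g_x)(f_{xy}-g_y).$$
Here $(x,y)$ runs over ordered pairs of distinct elements outside $T$, and
$$w_{xy}=\pi(T+x+y),\qquad f_{xy}=f(T+x+y),\qquad g_x=\bar f(T+x).$$

Fix $T$, and write $L$ as the Gram matrix of vectors $b_1,\dots,b_n$. Let $u_x$ be the component of $b_x$ orthogonal to $\operatorname{span}\{b_i:i\in T\}$, multiplied by $(\det L_T/Z)^{1/4}$. A Gram determinant is a squared volume, so
$$w_{xy}=|u_x|^2|u_y|^2-(u_x\cdot u_y)^2. \tag{4.5}$$
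The right side vanishes for $x=y$. Also $u_x\neq0$ for $x\notin T$, because $\pi$ is positive. Adding a constant to $f$ adds it to every $f_{xy}$ and $g_x$ and leaves $\Sigma_T$ unchanged. In evaluating $\Sigma_T$ we may therefore assume that $\sum_xg_x|u_x|^2=0$.

Now sum the identity
$$(f_{xy}-g_x)(f_{xy}-g_y)=(f_{xy}-g_x-g_y)^2+g_x(f_{xy}-g_x)+g_y(f_{xy}-g_y)-g_xg_y$$
against the symmetric weights $w_{xy}$. The two middle terms contribute zero, since $\sum_{y\ne x}w_{xy}(f_{xy}-g_x)=0$ by the definition of $g_x$. By (4.5), the last term contributes
$$\sum_{x,y}g_xg_y(u_x\cdot u_y)^2-\Big(\sum_xg_x|u_x|^2\Big)^2=\Big\|\sum_xg_x\,u_xu_x^{\mathsf T}\Big\|_F^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. Hence
$$\Sigma_T=\sum_{x\ne y}w_{xy}(f_{xy}-g_x-g_y)^2+\Big\|\sum_xg_x\,u_xu_x^{\mathsf T}\Big\|_F^2\ \ge\ 0.$$

**Step 2: from $H$ to the mixing time.** For $X\sim Y$ we have $z(X\cap Y)\ge\max\{\pi(X),\pi(Y)\}$, so the weight in (4.4) is at most $\min\{\pi(X),\pi(Y)\}$. By (3.1),
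$$\langle f,(I-P)f\rangle=\frac12\sum_X\sum_{Y\sim X}\pi(X)P(X,Y)\big(f(X)-f(Y)\big)^2\ge\frac{\langle f,Hf\rangle}{2kn}.$$
By Step 1, the eigenvalues of $P$ on functions of mean zero thus lie in $[0,1-\frac1{2kn}]$.

We finish with the standard $L^2$ estimate (Diaconis and Stroock, 1991). The function $h=\mathbf 1_{\{X\}}/\pi(X)-1$ has mean zero and $\|h\|^2\le1/\pi(X)$. Reversibility gives $P^th(Y)=P^t(X,Y)/\pi(Y)-1$. By the Cauchy-Schwarz inequality,
$$\sum_Y|P^t(X,Y)-\pi(Y)|\le\|P^th\|\le\frac{e^{-t/(2kn)}}{\sqrt{\pi(X)}}.$$
For $t=\lfloor2kn\log(1/(\epsilon\pi(X)))\rfloor$, the right side is at most $e^{1/(2kn)}\epsilon\sqrt{\pi(X)}\le2\epsilon$. $\square$

## 5 Discussion and Conclusion

Lemma 1 also repairs the original argument. That argument treats a principal submatrix of $\mathcal L_G^\dagger$ of order $n-1$ as the inverse of the corresponding submatrix of $\mathcal L_G$, and deduces that $\det L_X\ge2^{-k}$. This inequality can fail even when $\lambda^*>0$. For the triangle, $\lambda^*\approx0.02$ and $L=\frac23(I-vv^{\mathsf T})$, whose diagonal entries are $4/9<1/2$. Theorem 2 shows that the published mixing bound is nevertheless correct.

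Wehbe and Wicker report that their constant gave no information on many of the graphs they tested. Formula (4.2) shows how restrictive it is. If $\lambda^*>0$, then $2A+4p>R$, and squaring gives $8Ap>B^2\ge4p$. Hence $\lambda^*>0$ forces $\lambda_2>1/2$.

The first bound of Theorem 2 has no such restriction. Every connected graph satisfies $\lambda_2\ge1/(2m\operatorname{diam}G)\ge n^{-3}$ (Chung, 1997, Lemma 1.9), so
$$\tau_\epsilon\le2k^2n\log\frac{4en^4}{k}+2kn\log\frac1\epsilon.$$
The sampler therefore mixes in polynomial time on every connected graph and from every initial set. We do not claim that this order is optimal. For the continuous-time chain, inserting (4.1) into Corollary 1 of Hermon and Salez (2019) gives a smaller order, at the price of a deeper theorem.

## References

ANARI, N., LIU, K., OVEIS GHARAN, S. and VINZANT, C. (2019). Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. In: STOC, pp. 1–12.

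ANARI, N., OVEIS GHARAN, S. and REZAEI, A. (2016). Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. In: COLT. arXiv:1602.05242.

CHEN, X. and LIU, K. (2026). Spectral gap of down-up walks via trickle-down: a simplified and sharpened analysis. arXiv:2609.19514.

CHUNG, F.R.K. (1997). *Spectral Graph Theory.* American Mathematical Society, Providence.

DIACONIS, P. and STROOCK, D. (1991). Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* **1**, 36–61.

GARLAND, H. (1973). $p$-adic curvature and the cohomology of discrete subgroups of $p$-adic groups. *Ann. of Math.* **97**, 375–423.

GÖBEL, A., JENSSEN, M., MICHELEN, M., PAPPIK, M., PERKINS, W. and SCHILLER, L. (2026). A simple proof of rapid mixing on random regular graphs beyond uniqueness. arXiv:2606.27545.

GUO, H. and ZHANG, X. (2026). Approximating spin systems on planar graphs. arXiv:2608.06172.

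HERMON, J. and SALEZ, J. (2019). Modified log-Sobolev inequalities for strong-Rayleigh measures. arXiv:1902.02775.

KANG, B. (2013). Fast determinantal point process sampling with application to clustering. In: NIPS, pp. 2319–2327.

KONDRATIEV, Y., KUNA, T. and OHLERICH, N. (2013). Spectral gap for Glauber type dynamics for a special class of potentials. *Electron. J. Probab.* **18**, no. 42, 1–18.

KULESZA, A. and TASKAR, B. (2011). k-DPPs: fixed-size determinantal point processes. In: ICML, pp. 1193–1200.

MACCHI, O. (1975). The coincidence approach to stochastic point processes. *Adv. Appl. Probab.* **7**, 83–122.

WEHBE, D. and WICKER, N. (2021). Convergence details about k-DPP Monte-Carlo sampling for large graphs. *Sankhyā B.* doi:10.1007/s13571-021-00258-x.
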